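# Cooperation without Trust in Nonstochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that cooperation in nonstochastic linear bandits needs no assumption on whom to trust. When $N$ fully connected agents are honest and face the same mean losses, each is known to achieve regret $\tilde O(\sqrt{m(1+m/N)T})$, where $m$ is the dimension and $T$ the number of rounds. We allow the agents to have unrelated losses, and any number of them to be dishonest. We give one protocol under which every honest agent $v$ has regret $\tilde O(\sqrt{m(1+m/n_v)T})$, where $n_v$ is the number of honest agents that happen to share its mean losses. Neither these agents nor their number is known, and the bound would be optimal up to logarithmic factors even if both were. The main technique, a *pooled audit*, lets an unidentified group detect errors in a claimed loss vector that are too small for the group to correct. We also show that such adaptivity is impossible for multi-armed bandits, and for linear bandits with adaptively chosen losses.

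## 1 Introduction

In a nonstochastic linear bandit problem, a player repeatedly selects an action from $\mathcal A\subseteq\mathbb R^m$ and observes its inner product with an unknown loss vector. The minimax regret of a single player is $\tilde\Theta(m\sqrt T)$. Ito et al. [15] showed that $N$ agents on a complete communication graph can reduce this to $\tilde\Theta(\sqrt{m(1+m/N)T})$ each. Their model gives each agent its own loss vector $\ell_t(v)$. It requires that these vectors have a common mean and that all reports be truthful.

An agent joining a network can hardly know whether these requirements hold. Some participants may have different tastes, and others may be manipulators. We ask what this uncertainty costs. In particular, can an agent obtain the full benefit of cooperation when everyone is like it, and still have regret $\tilde O(m\sqrt T)$ when nobody is?

There is reason to expect a negative answer. Cooperation helps because it lets each agent explore less, and an agent that explores little may never notice that it is being misled. For multi-armed bandits this reasoning is correct. For linear bandits, we show that the uncertainty costs only logarithmic factors.

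**Table 1:** Individual regret on a complete graph. $R_{\rm all}$ and $R_{\rm any}$ are defined before Theorem 2. The product bounds apply when $R_{\rm any}<T/32$.

| | Multi-armed bandit ($K$ arms) | Linear bandit (dimension $m$) |
|---|---|---|
| Honest agents, common mean | $\tilde O(\sqrt{(1+K/N)T})$ [2; 4] | $\tilde O(\sqrt{m(1+m/N)T}+m^2)$ [15] |
| Arbitrary agents | $R_{\rm all}R_{\rm any}=\Omega(KT)$ **[Theorem 2]**, cf. [18] | $\tilde O(\sqrt{m(1+m/n_v)T})$ **[Theorem 1]** |
| Arbitrary agents, adaptive losses | as above | $R_{\rm all}R_{\rm any}=\Omega(m^2T)$ **[Theorem 3]** |

### Our contribution

Call two agents *like-minded* if their loss vectors have equal means in every round. For an honest agent $v$, let $n_v\ge1$ count the honest agents like-minded with $v$, including $v$ itself. Section 3 gives the full model.

**Theorem 1.** *Algorithm 1, given only $\mathcal A$, $N$ and $T$, guarantees for every honest agent $v$ that*
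$$\mathbf E[R_T(v)]=O\left(\sqrt{m\left(1+\frac m{n_v}\right)T}\;\log^{17}(2mNT)\right).$$

The guarantee holds for all groups of like-minded agents at once, with no server and no honest majority. It is optimal up to logarithmic factors for every value of $n_v$. Indeed, by Theorem 4 of [15], $n$ agents that know and trust each other can be forced to suffer regret $\Omega(\min\{\sqrt{m(1+m/n)T},T\})$ each on $\mathcal A=\{-1,1\}^m$. Our result is information-theoretic: the protocol takes exponential time, and we have not optimized the logarithms.

Two lower bounds delimit the phenomenon. For a given protocol, let $R_{\rm all}$ be the worst-case expected regret of agent 1 when all agents are honest and like-minded. Let $R_{\rm any}$ be its worst-case expected regret with no assumption on the other agents.

**Theorem 2.** *For the multi-armed bandit with $K\ge5$ arms and any $N$, every protocol satisfies*
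$$R_{\rm any}\ge\min\left\{\frac T4,\frac{(K-1)T}{48R_{\rm all}}\right\}.$$

**Theorem 3.** *Let $m\ge2$ and $\mathcal A=\{0\}\cup(\{1\}\times\{-1,1\}^{m-1})$. Suppose that, in the definition of $R_{\rm any}$, the losses of agent 1 may depend on its past actions. Then, for any $N$, every protocol satisfies*
$$R_{\rm any}\ge\min\left\{\frac T{32},\frac{(m-1)^2T}{400R_{\rm all}}\right\}.$$

In both settings, retaining the single-agent guarantee rules out any polynomial gain from cooperation. In contrast, for $N\ge m$, Theorem 1 gives $R_{\rm all}=\tilde O(\sqrt{mT})$ together with $R_{\rm any}=\tilde O(m\sqrt T)$.

The idea behind Theorem 1 is as follows. Agents guess the size $k$ of their group, starting high, and use the learning rate $1/\sqrt{kT}$. They keep the guess while some estimate of the cumulative loss vector shows that their regret is small. An error of size $D$ in this estimate, measured in units of one agent's noise, can conceal regret $D^2\sqrt{kT}$. A group of true size $n<k$ can *estimate* the loss vector only to accuracy $D^2\approx m/n$, which is insufficient. However, it can *detect* errors with $D^2\gtrsim m/\sqrt{kn}$, even though its members cannot identify each other. The concealed regret is therefore about $m\sqrt{T/n}$ at most, however wrong the guess is.

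Two further difficulties arise. Members of a group sample from different distributions, so their noise has different shapes. They must also lower their guesses nearly in step, since an agent that moved ahead would find no collaborators and conclude that it was alone. Sections 4.2 and 4.4 address these points.

## 2 Related Work

Cooperative nonstochastic multi-armed bandits were studied by Cesa-Bianchi et al. [4] and Bar-On and Mansour [2], and the linear case by Ito et al. [15]. Qiu et al. [21] allow different local losses among honest agents, with the network-average loss as the objective.

Awerbuch and Kleinberg [1] introduced nonstochastic multi-armed bandits with dishonest collaborators, and we borrow their device of letting agents delegate to one another. The closest technique to ours is that of Christiano [7]. He tolerates a dishonest majority under full information by running a specialists algorithm [11] over subsets of users, and lists bandit feedback as open. Lemma 3 adapts his idea to simultaneous bandit reports and a given group size. Our main concern, choosing the amount of exploration when that size is unknown, does not arise under full information.

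Mitra et al. [20] and Jadbabaie et al. [16] treat stochastic linear bandits with a server and an honest majority. Vial et al. [22] study malicious recommendations in stochastic multi-armed bandits. Results on corrupted adversarial linear bandits, such as [9], depend on a corruption budget, whereas our dishonest agents have none.

Theorem 2 is a direct adaptation of an argument of Lattimore [18]. Cutkosky et al. [8] showed that a single hinted action can be exploited at no worst-case cost in stochastic linear bandits on the Euclidean ball, by estimating a norm. This is the closest precedent we know for our phenomenon. That checking can be cheaper than estimating is also familiar from confidence sets [19] and from the verification of learning [12]. Our audit is related to list-decodable and semi-verified estimation [6], and our rule for changing guesses is inspired by graded broadcast [10]. To our knowledge, even the two extremes $n_v=1$ and $n_v=N$ of Theorem 1 had not been achieved by one protocol.

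## 3 Problem Settings

The action set $\mathcal A$ is compact and spans $\mathbb R^m$. There are $N$ agents and $T\ge2$ rounds. In round $t$, agent $v$ plays $a_t(v)\in\mathcal A$ and privately observes $y_t(v)=\ell_t(v)^\top a_t(v)$. We assume $|\ell_t(v)^\top a|\le1$ for all $a\in\mathcal A$.

The tuples $(\ell_t(v))_{v\in[N]}$ are independent across rounds, and their laws are arbitrary but fixed in advance. This includes arbitrary deterministic loss sequences. With $\bar\ell_t(v)=\mathbf E[\ell_t(v)]$, the regret of $v$ is
$$R_T(v)=\sum_{t=1}^T\bar\ell_t(v)^\top a_t(v)-\min_{a\in\mathcal A}\sum_{t=1}^T\bar\ell_t(v)^\top a .$$
For the adaptive losses of Theorem 3, expected regret means $\max_a\mathbf E\sum_t\ell_t(1)^\top(a_t(1)-a)$.

After each round, all agents simultaneously broadcast one message each, and everyone receives the same messages. An unknown fixed set of agents is honest and follows the protocol. The others may collude. Their messages may depend on the loss distributions, on all loss vectors drawn so far, on all earlier messages, and on their own randomness. They see neither the private randomness of honest agents nor the honest messages of the current round.

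## 4 Algorithm and Regret Upper Bound

### 4.1 Preliminary

We replace $\mathcal A$ by a $1/T$-net of it in the norm whose unit ball is $\mathrm{conv}(\mathcal A\cup-\mathcal A)$. The net spans $\mathbb R^m$, has at most $(3T)^m$ points, and adds at most 1 to the regret.

Write $\|x\|_A=\sqrt{x^\top Ax}$. For a distribution $\pi$ on $\mathcal A$, let $S(\pi)=\mathbf E_{a\sim\pi}[aa^\top]$ and $\langle f,\pi\rangle=\mathbf E_{a\sim\pi}f(a)$. The latter is extended linearly in $\pi$, with vectors read as linear functions and actions as point masses. By the Kiefer–Wolfowitz theorem [17], there is a distribution $\pi_0$ for which $S_0=S(\pi_0)$ satisfies $\|a\|_{S_0^{-1}}^2\le m$ on $\mathcal A$.

**Parameters.** Set $\Lambda=\lceil\log_2(2mNT)\rceil$, $\delta=(2mNT)^{-C_0}$ and $Q=C\Lambda^3$. We use "w.h.p." for a failure probability of at most $\delta(2mNT)^{O(1)}$, with an absolute exponent. We first choose $C_0$ so that all failure events below have total probability at most $1/T$, and then choose the integer $C$ sufficiently large. Define
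$$\eta_k=\frac1{\sqrt{kT}},\qquad r_k=m\sqrt{\frac Tk},\qquad \rho_k=Q^3r_k,\qquad\gamma_k=8\Lambda Q^2\eta_km .$$
Note that $r_k=\eta_kmT=m/(k\eta_k)$, and that $1/\eta_k=k\eta_kT\le r_k$ for $k\le m$.

The *levels* $k_1>\dots>k_J$ are the powers of two $k\le\min\{m,N\}$ with $\gamma_k\le1/2$. Thus $J\le\Lambda$. If there are no levels, agents play arbitrarily. Initially, each agent is *active* at level $k_1$ only. It may later activate further levels, and it never deactivates one.

Agent $v$ samples from the average $q_t^v$ of distributions $q_t^{v,k}\ge\gamma_k\pi_0$ over its active levels. All these objects will be deterministic functions of past messages. Everyone can therefore compute them for every agent, honest or not. Put
$$S_t^v=S(q_t^v),\qquad b_t^v(a)=a^\top(S_t^v)^{-1}a .$$

**Messages.** A *block* is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[T]$. In every round, an honest agent privately draws a uniform *role* from $[Q]$. One role is called *learning*. For each block length, $3(1024\Lambda^2+1)$ further roles are reserved for *audits*. The remaining roles are unused.

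In a learning round, the agent reports $(a_t(v),y_t(v))$ at once, which defines
$$\hat\ell_t^v=Q\,y_t(v)(S_t^v)^{-1}a_t(v).$$
If there is no report in $\mathcal A\times[-1,1]$, then $\hat\ell_t^v=0$. At the end of a block $E$, for each role reserved for its length, the agent reports the *audit vector*
$$X_v=\frac1Q\sum_{t\in E\text{ with this role}}y_t(v)(S_t^v)^{-1}a_t(v).$$
Missing audit vectors are read as zero. The $N$ audit vectors for one role form a *batch*. Nothing else is revealed.

If any agent $v$ is active at level $k$, then $S_t^v\succeq8Q^2\eta_kmS_0$, and so for all $a\in\mathcal A$,
$$\eta_kb_t^v(a)\le\frac1{8Q^2},\qquad\eta_k|\langle\hat\ell_t^v,a\rangle|\le\frac1{8Q}.\tag{1}$$
If $v$ is honest, then given the past and the current loss vectors,
$$\mathbf E\hat\ell_t^v=\ell_t(v),\qquad\mathbf E\langle\hat\ell_t^v,\pi\rangle^2\le Q\langle b_t^v,\pi\rangle.\tag{2}$$

**Weights.** All online weights follow the Prod update [5] with fixed share [14]. On a finite set $\Omega$, starting from uniform weights, the update is
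$$w_{t+1}(\omega)=\Big(1-\frac1T\Big)w_t(\omega)\big(1+g_t(\omega)\big)+\frac1{T|\Omega|}.\tag{3}$$
Let $\mathbf E_t$ denote expectation given everything before round $t$. The lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that $|g_t|\le1/2$ and $\sum_\omega w_t(\omega)g_t(\omega)=0$ for all $t$. Then w.h.p., for all $\omega$ and all blocks $E$,*
$$\sum_{t\in E}\mathbf E_t[g_t(\omega)-2g_t(\omega)^2]\le3\log(T|\Omega|/\delta).$$

For the analysis, fix a set $I$ of $n\le m$ honest like-minded agents, with common means $\ell_t$. All other agents are treated as dishonest. A *policy* is a predictable sequence $\pi=(\pi_t)$ of distributions on $\mathcal A$. We write $L_E(\pi)$, $\hat L_E^v(\pi)$ and $b_E^v(\pi)$ for the sums over $t\in E$ of $\langle\ell_t,\pi_t\rangle$, $\langle\hat\ell_t^v,\pi_t\rangle$ and $\langle b_t^v,\pi_t\rangle$, respectively.

### 4.2 Learning at a fixed level

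The protocol maintains a family $\Pi$ consisting of the policies $q^{v,k}$ and of *advice policies* $\pi^{k,z,u}$, for all levels $k$ and all $v,z,u\in[N]$.

For each pair $(v,k)$, keep weights $p_t^{v,k}$ on $\Pi$, and define
$$q_t^{v,k}=\gamma_k\pi_0+(1-\gamma_k)\bar\pi_t^{v,k},\qquad\bar\pi_t^{v,k}=\sum_{\pi\in\Pi}p_t^{v,k}(\pi)\pi_t.\tag{4}$$
The unknowns $q_t^{v,k}$ occur on both sides. The system is a contraction, so it has a unique solution. The weights follow (3) with
$$g_t(\pi)=\eta_k\big\langle\hat\ell_t^v-2Q^2\eta_kb_t^v,\ \bar\pi_t^{v,k}-\pi_t\big\rangle$$
if $v$ is active at level $k$, and with $g_t=0$ otherwise. The term in $b_t^v$ is an optimistic bonus as in [3].

**Lemma 2.** *W.h.p., whenever $v\in I$ is active at level $k$ throughout a block $E$, every $\pi\in\Pi$ satisfies*
$$L_E(q^{v,k})+Q^2\eta_kb_E^v(\pi)\le L_E(\pi)+\rho_k,\qquad|\hat L_E^v(\pi)-L_E(\pi)|\le Q\eta_kb_E^v(\pi)+\rho_k/Q .$$

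For each pair $(k,z)$, keep weights $w_t$ on the pairs $h=(a,H)$ with $a\in\mathcal A$, $H\subseteq[N]$ and $|H|=k$. The advice $\pi_t^{k,z,u}$ is the law of $a$ under $w_t$, conditioned on $u\in H$.

If $z$ is not active at level $k$, take $g_t=0$. Otherwise let $\beta=10Q\eta_k$, initialize $x(h)=0$, and visit the agents $u$ active at level $k$ in increasing order. At the turn of $u$:

1. Call a pair with $u\in H$ *open* if $|x(h)|\le1/4$, and *closed* otherwise.
2. Under $w_t$ conditioned on $u\in H$, let $\kappa^u$ be the probability of being closed, and let $\nu^u$ be the law of $a$ given that the pair is open.
3. For each open pair, add $\eta_k\langle\hat\ell_t^u-\beta b_t^u-\beta b_t^z,\ \nu^u-a\rangle$ to $x(h)$.

Then apply (3) with
$$g_t(h)=x(h)+3\eta_k\sum_{u\in H\text{ visited}}\big(\kappa^u-\mathbf 1\{h\text{ was closed at the turn of }u\}\big).$$
Every turn contributes zero on average under $w_t$, whatever is reported. Closing a pair keeps coordinated false reports from making its weight negative.

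**Lemma 3.** *W.h.p., the following holds whenever $k\le n$ and all agents of $I\cup\{z\}$ are active at level $k$ throughout a block $E$. For each $a\in\mathcal A$, there is $u\in I$ such that $\pi=\pi^{k,z,u}$ satisfies*
$$L_E(\pi)-2\beta b_E^u(\pi)-\beta b_E^z(\pi)\le L_E(a)-\beta b_E^z(a)+\rho_k .$$

Here $z$ need not be honest. This lets us control the sampling distributions of many agents at once without knowing which of them belong to $I$.

### 4.3 The pooled audit

Fix a block $E$, and define
$$\theta=Q^{-2}\sum_{t\in E}\ell_t,\qquad V^u=TS_0^{-1}+\sum_{t\in E}(S_t^u)^{-1}.$$
A bar with subscript $H$ denotes an average over $u\in H$.

**Lemma 4.** *There is a $\sigma$-field $\mathcal H$ that determines all active levels, policies and learning reports during $E$, and all audit vectors for $E$ from outside $I$. Given $\mathcal H$, the audit vectors for $E$ from $I$ are mutually independent. In each batch they can be written as $X_u=\theta+\zeta_u+\xi_u$, where:*

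*(i) $\zeta_u$ is $\mathcal H$-measurable, and w.h.p. $|x^\top\zeta_u|\le\|x\|_{V^u}$ for all $x$;*

*(ii) for each fixed $x$ and nonempty $H\subseteq I$, we have $|x^\top\bar\xi_H|\le\|x\|_{\bar V_H}/\sqrt{|H|}$ with conditional probability at least $1-\delta$.*

In particular, if $u\in I$ and $x$ is determined by $\mathcal H$ and other batches, then w.h.p.
$$|x^\top(X_u-\theta)|\le2\|x\|_{V^u}.\tag{5}$$

For a nonempty $\mathcal H$-measurable set $U\subseteq[N]$, let $\|x\|_U=\max_{u\in U}\|x\|_{V^u}$, and let $\|\cdot\|_U^*$ be the dual norm. The next lemma is the core of the audit. It produces a short list of directions, one of which exposes the error in a claim $\hat\theta$.

**Lemma 5.** *There is a deterministic procedure $\mathrm{List}(U,\hat\theta)$ that uses two batches and returns $(2mNT)^{O(1)}$ vectors $x$ with $\|x\|_U\le1$, with the following property. Suppose that $I\subseteq U$, that $\hat\theta$ is determined by $\mathcal H$ and other batches, and that $D=\|\theta-\hat\theta\|_U^*\le3\sqrt T$. Then w.h.p. some listed $x$ satisfies*
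$$x^\top(\theta-\hat\theta)\ge\psi(D)-7,\qquad\psi(D)=\min\left\{\frac D4,\ \sqrt{\frac nm}\,\frac{D^2}{32}\right\}.$$

The procedure knows neither $I$ nor $n$. The quadratic branch of $\psi$ gives detection below the estimation threshold. The linear branch can be iterated to obtain an estimate.

**Lemma 6.** *There is a deterministic procedure $\mathrm{Estimate}(U,c,k)$ that uses $3\cdot1024\Lambda^2$ batches and always returns $\hat\theta$ with $\|\theta-\hat\theta\|_U^*\le3\sqrt T$. W.h.p., if $c\in I\subseteq U$ and $k\le n$, then $\|\theta-\hat\theta\|_U^*\le200\sqrt{m/k}$.*

### 4.4 Changing levels

At the end of each block $E$, the following is computed for each level $k$. Put
$$\hat Y^c=\min_{\pi\in\Pi}\hat L_E^c(\pi),\qquad\hat G^c(\pi)=\hat L_E^c(\pi)-\hat Y^c+\rho_k.$$
Only agents active at level $k$ throughout $E$ take part. Such an agent $c$ is *eligible* if $Q^2\eta_kb_E^c\le2\hat G^c$ on $\Pi$. For each eligible $c$, let $U_c\ni c$ be the set of participating agents $u$ with $Q^2\eta_kb_E^u\le4\hat G^c$ on $\Pi$. Using disjoint batches, compute
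$$\hat\theta_c=\mathrm{Estimate}(U_c,c,k),\qquad\mathcal X_c=\mathrm{List}(U_c,\hat\theta_c).$$
The same batches serve all $c$ and $k$, and one batch $(X_u^\circ)$ is left over. An eligible agent $c$ is *satisfied* if
$$\max_{x\in\mathcal X_c}x^\top(X_c^\circ-\hat\theta_c)\le202\sqrt{m/k}\tag{6}$$
and
$$\hat Y^c-Q^2\hat\theta_c^\top a+\eta_k\|a\|_{U_c}^2\le Q^5r_k\quad\text{for all }a\in\mathcal A.\tag{7}$$
Condition (6) says that the estimate passes the audit. Condition (7) says that the estimate indicates small regret, with room for error.

Two eligible agents $u,v$ are *adjacent* if their reports agree in three respects:

- $|\hat Y^u-\hat Y^v|\le\rho_k$;
- $2^{-1/\Lambda}\le\hat G^u/\hat G^v\le2^{1/\Lambda}$ on $\Pi$;
- $|x^\top(X_u^\circ-X_v^\circ)|\le2\|x\|_{V^u}+2\|x\|_{V^v}$ for all $x\in\bigcup_c\mathcal X_c$.

Let $d_v(E,k)$ be the distance in this graph from $v$ to the nearest satisfied agent. It is $\infty$ if $v$ is ineligible or no satisfied agent is reachable.

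---

**Algorithm 1** Cooperation without trust (agent $v$)

For $t=1,\dots,T$:

1. Compute all $q_t^{u,k}$ from (4). Draw a role and, independently, play $a_t(v)\sim q_t^v$.
2. Broadcast the learning report, if any, and the audit vectors of the blocks ending at $t$.
3. Update the weights of Section 4.2. Compute all $d_u(E,k)$ for the blocks $E$ ending at $t$.
4. For each agent $u$ and each $j<J$, activate level $k_{j+1}$ for $u$ if there are completed blocks $E_1<\dots<E_j$ with $d_u(E_i,k_i)\ge j$ for all $i\le j$. Here $E<E'$ means that $E$ ends before $E'$ starts.

---

Call $(E,k)$ *covered* if all agents of $I$ are active at level $k$ throughout $E$. Let $Y_E=\min_{\pi\in\Pi}L_E(\pi)$.

**Lemma 7.** *W.h.p., the following hold for all covered pairs $(E,k)$ and all $u,v\in I$.*

*(a) $d_u(E,k)\ge d_v(E,k)-1$.*

*(b) If $k\le n$, then $d_v(E,k)=0$.*

*(c) If $k\ge n/2$ and $d_v(E,k)<\Lambda$, then $Y_E-L_E(a)\le O(Q^5r_n)$ for all $a\in\mathcal A$.*

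**Proof of Theorem 1.** Take $I\ni v$ of size $n=\min\{n_v,m\}$, and let $k^*$ be the largest power of two not exceeding $n$. If $\gamma_{k^*}>1/2$, then $T=O(\Lambda Q^2r_n)$ and the theorem is trivial. Otherwise $k^*=k_{j^*}$ for some $j^*$. Assume the conclusions of Lemmas 2 and 7.

We first prove the following claim for $0\le j<J$.

> If $E_1<\dots<E_j$ and $d_v(E_i,k_i)\ge j+1$ for all $i\le j$, then all agents of $I$ are active at level $k_{j+1}$ after $E_j$.

For $j=0$, this says that level $k_1$ is active from the start. For larger $j$, the claim for shorter prefixes shows that every $(E_i,k_i)$ is covered. Lemma 7(a) then gives $d_u(E_i,k_i)\ge j$ for all $u\in I$, and Step 4 applies.

It follows that there are no blocks $E_1<\dots<E_{j^*}$ with $d_v(E_i,k_i)\ge j^*$ for all $i$. Otherwise the claim would make $(E_{j^*},k^*)$ covered, contradicting Lemma 7(b). In particular, $v$ never activates a level below $k^*$.

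Now let $t_0=0$, and let $t_i$ be the first time at which a block $E$ starting after $t_{i-1}$ ends with $d_v(E,k_i)\ge\Lambda$. By the previous paragraph, fewer than $j^*$ such times exist. Set the first undefined one to $T+1$. By the claim, every block $E$ lying strictly between $t_{i-1}$ and $t_i$ is covered at level $k_i\ge k^*$. It also has $d_v(E,k_i)<\Lambda$, so Lemma 7(c) applies to it. If, in addition, the active levels of $v$ do not change during $E$, then Lemma 2 gives
$$L_E(q^v)\le Y_E+\rho_{k^*}\le L_E(a)+O(Q^5r_n)\quad\text{for all }a\in\mathcal A.$$

Delete the rounds $t_i$, and cut the remaining intervals whenever $v$ activates a level. This leaves at most $2\Lambda$ intervals, each a disjoint union of $O(\Lambda)$ blocks of the above kind. The deleted rounds, the discretization and the failure events cost $O(\Lambda)$ in expectation. Hence $\mathbf E[R_T(v)]=O(\Lambda^2Q^5r_n)=O(\Lambda^{17}r_n)$. Finally, $r_n\le\sqrt{m(1+m/n_v)T}$. $\square$

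## 5 Lower Bounds

Both lower bounds start from a null environment in which one action has mean loss $0$ and all others have mean loss $\Delta$, for all agents. There, agent 1 can afford only $R_{\rm all}/\Delta$ exploratory rounds. We then change the losses of agent 1 alone, so the other agents need not even be dishonest.

For Theorem 2, we improve a rarely played arm. For Theorem 3, we plant a good vertex of the cube, and subtract from the planted signal its posterior mean given the observations of agent 1. These observations then have exactly their null distribution, so no audit can succeed. The vertex remains good until it has been learned, which takes order $m^2/\Delta^2$ exploratory rounds. Complete proofs are in Appendices B and C.

## 6 Conclusion

In nonstochastic linear bandits, every agent can match the worst-case regret it would have if it knew exactly whom to trust, up to logarithmic factors. This relies on detection being cheaper than estimation, an advantage that disappears for multi-armed bandits and for adaptive losses.

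Our proof uses simultaneous broadcast on a complete graph. We leave open general graphs, and dishonest agents that read the current messages before sending their own. We also do not know whether Theorem 1 can be achieved in polynomial time.

## A Proofs of Lemmas

We omit the subscript $k$ when the level is fixed.

### A.1 Proof of Lemma 1

The weights sum to 1 and are at least $1/(T|\Omega|)$. Since $(1-1/T)^T\ge1/4$, we have $\prod_{t\in E}(1+g_t(\omega))\le4T|\Omega|$. The inequality $(1+g)^{-1}\le1-g+2g^2$ for $|g|\le1/2$ implies
$$\mathbf E\prod_{t\in E}\frac{\exp(\mathbf E_t[g_t(\omega)-2g_t(\omega)^2])}{1+g_t(\omega)}\le1.$$
Apply Markov's inequality and a union bound over at most $T^2|\Omega|$ pairs $(E,\omega)$. $\square$

### A.2 Proof of Lemma 2

By (1), Lemma 1 applies. Consider a round in which $v$ is active at level $k$, and write $\bar\pi=\bar\pi_t^{v,k}$ and $b=b_t^v$. By (1) and (2),
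$$\mathbf E_tg_t(\pi)=\eta\langle\ell_t-2Q^2\eta b,\bar\pi-\pi_t\rangle,\qquad\mathbf E_tg_t(\pi)^2\le2Q\eta^2\langle b,\bar\pi+\pi_t\rangle+6\eta^2.$$
Consequently,
$$\eta^{-1}\mathbf E_t[g_t(\pi)-2g_t(\pi)^2]\ge\langle\ell_t,\bar\pi-\pi_t\rangle+Q^2\eta\langle b,\pi_t\rangle-3Q^2\eta\langle b,\bar\pi\rangle-12\eta .$$
Since $q_t^v\ge\bar\pi/(2\Lambda)$ and $\langle b,q_t^v\rangle=m$, we have $\langle b,\bar\pi\rangle\le2\Lambda m$. Also, $\langle\ell_t,q_t^{v,k}-\bar\pi\rangle\le2\gamma$. Lemma 1 therefore gives
$$L_E(q^{v,k})-L_E(\pi)+Q^2\eta b_E^v(\pi)\le2\gamma T+6\Lambda Q^2r+12\eta T+O(\Lambda/\eta)\le\rho .$$

For the second inequality, combine (1) and (2) with $e^x\le1+x+x^2$ for $|x|\le1$ to obtain
$$\mathbf E_t\exp(\pm\eta\langle\hat\ell_t^v-\ell_t,\pi_t\rangle)\le\exp(Q\eta^2\langle b,\pi_t\rangle).$$
Apply Markov's inequality to the resulting supermartingales over the active rounds of $E$. W.h.p., the deviation is at most $Q\eta b_E^v(\pi)+O(\Lambda/\eta)$, and $O(\Lambda/\eta)\le\rho/Q$. $\square$

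### A.3 Proof of Lemma 3

Since $\gamma\le1/2$, we have $\eta k\le1/150$. By (1), each turn changes $x(h)$ by at most $1/20$. Hence $|g_t|\le1/4+1/20+3\eta k\le1/2$, and Lemma 1 applies with $\log|\Omega|=O(m\Lambda)$.

Fix $h=(a,H)$ with $H\subseteq I$, and a round in which all of $I\cup\{z\}$ is active at level $k$. Condition on the past, on the current loss vectors, and on the current reports from outside $H$. Because messages are simultaneous, the reports from $H$ remain independent and satisfy (2). Define
$$f^u=\ell_t(u)-\beta b_t^u-\beta b_t^z,\qquad f_\pm^u=f^u\pm\beta b_t^u.$$
By (1), these functions take values in $[-2,1]$ on $\mathcal A$. Let $o_u$ indicate that $h$ is open at the turn of $u$. Then $g_t(h)=M+\eta\sum_{u\in H}A_u$, where
$$M=\eta\sum_{u\in H}o_u\langle\hat\ell_t^u-\ell_t(u),\nu^u-a\rangle,\qquad A_u=o_u\langle f^u,\nu^u-a\rangle+3\kappa^u-3(1-o_u).$$

The quantities $o_u$ and $\nu^u$ depend only on earlier turns, so $M$ is a sum of martingale differences. By (2),
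$$\mathbf EM^2\le2Q\eta^2B,\qquad B=\mathbf E\sum_{u\in H}o_u\langle b_t^u,\nu^u+a\rangle.$$
Since $|A_u|\le6$, we also have $2\mathbf Eg_t(h)^2\le4\mathbf EM^2+144\eta^2k^2$.

Write $\pi^u=\pi_t^{k,z,u}$. We claim that
$$A_u\ge\langle f_-^u,\pi^u\rangle-\langle f_+^u,a\rangle+\beta o_u\langle b_t^u,\nu^u+a\rangle-6(1-o_u).$$
If $o_u=1$, this holds because $\nu^u$ and $\pi^u$ are within total variation distance $\kappa^u$. If $o_u=0$, the left side is at least $-3$ and the right side is at most $-3$.

If some $o_u$ vanishes, then the final value of $|x(h)|$ exceeds $1/4$, and so $|M|>1/4-3\eta k>1/5$. This has probability at most $25\mathbf EM^2$. Combining these estimates, and using $150\eta k\le1$ and $5\mathbf EM^2\le\eta\beta B$, we get
$$\mathbf E[g_t(h)-2g_t(h)^2]\ge\eta\sum_{u\in H}\big(\langle f_-^u,\pi^u\rangle-\langle f_+^u,a\rangle\big)-144\eta^2k^2.$$
Taking $\mathbf E_t$ replaces each $\ell_t(u)$ by $\ell_t$. Sum over $E$, apply Lemma 1, and divide by $\eta k$. The asserted inequality then holds on average over $u\in H$, with remainder $O(m\Lambda/(\eta k))+144\eta kT\le\rho$. $\square$

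### A.4 Proof of Lemma 4

Generate each honest action from its own independent uniform seed. Call a seed *hidden* if it belongs to an agent of $I$, in a round of $E$ whose role is reserved for the length of $E$. Let $\mathcal H$ be generated by all loss vectors, all roles, and all other randomness except the hidden seeds.

Hidden seeds affect no message before the last broadcast of $E$. In that broadcast, they affect only the audit vectors for $E$ from $I$. This proves the measurability claim. Different audit vectors use disjoint sets of seeds, which proves independence. Set $\zeta_u=\mathbf E[X_u\mid\mathcal H]-\theta$.

For (i), we have
$$Q^2\zeta_u=\sum_{t\in E}\big(Q\mathbf 1\{u\text{ has the given role at }t\}\,\ell_t(u)-\ell_t\big).$$
The terms are independent and centered, with $S_0$-norm at most $2Q$. The bounded differences inequality gives $\|\zeta_u\|_{S_0}=O(\sqrt{\Lambda T}/Q)\le\sqrt T$ w.h.p. Now use $V^u\succeq TS_0^{-1}$.

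For (ii), every agent is active at level $k_1$, so $S_t^u\succeq\sqrt{m/T}\,S_0$. Thus, for $a\in\mathcal A$,
$$|x^\top(S_t^u)^{-1}a|\le\sqrt T\|x\|_{S_0^{-1}}\le\|x\|_{\bar V_H}.$$
Given $\mathcal H$, the sum $\sum_{u\in H}x^\top\xi_u$ therefore consists of independent centered terms bounded by $2\|x\|_{\bar V_H}/Q$. Their total variance is at most $|H|\,\|x\|_{\bar V_H}^2/Q^2$. Bernstein's inequality bounds the failure probability by $2e^{-\Omega(Q)}\le\delta$. $\square$

### A.5 Proof of Lemma 5

Condition on $\mathcal H$ and the other batches, and assume the event of Lemma 4(i). Subtracting $\hat\theta$ from $\theta$ and from both batches $(X_u),(X_u')$, we may take $\hat\theta=0$.

**Step 1: a direction for every subset.** Let $W_0$ maximize $\log\det$ over $\mathrm{conv}\{V^u:u\in U\}$. First-order optimality gives $\mathrm{tr}(W_0^{-1}V^u)\le m$ for all $u\in U$. For each nonempty $H\subseteq U$, define
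$$W_H=\frac{W_0+\bar V_H}2,\qquad\mu_H=8\sqrt{\frac m{|H|}},\qquad x_H=\arg\max_{\|x\|_U\le1}\Big\{x^\top\bar X_H-\frac{\mu_H}2\|x\|_{W_H}^2\Big\}.$$
We show that w.h.p.
$$x_I^\top\theta\ge\psi(D)-2.\tag{8}$$

Write $W=W_I$, $\mu=\mu_I$, $\xi=\bar\xi_I$ and $\theta'=\theta+\bar\zeta_I$. We have $\bar V_I\preceq2W$ and $\mathrm{tr}(W^{-1}V^u)\le2m$ for $u\in U$. Together with $W\in\mathrm{conv}\{V^u:u\in U\}$, the trace bound gives
$$\|x\|_W\le\|x\|_U\le\sqrt{2m}\,\|x\|_W.$$
Put $x_0=W^{-1}\xi/\mu$. Up to an additive constant, the objective defining $x_I$ is
$$F(x)=x^\top\theta'-\frac\mu2\|x-x_0\|_W^2.$$
We construct a feasible point at which $F$ is large.

Apply Lemma 4(ii) to the columns of $W^{-1}(V^u)^{1/2}$ for each $u\in U$. W.h.p.,
$$\|W^{-1}\xi\|_{V^u}^2\le\frac1n\mathrm{tr}(V^uW^{-1}\bar V_IW^{-1})\le\frac{4m}n,$$
and hence $\|x_0\|_U\le1/4$.

Let $x_1$ be the multiple of $W^{-1}\theta'$ for which $(x_0+x_1)^\top\theta'=0$. Lemma 4(ii), applied to $W^{-1}\theta'$, gives $\|x_1\|_W\le\sqrt{2/n}/\mu$ w.h.p. Therefore $\|x_1\|_U\le1/4$ and $\mu\|x_1\|_W^2\le1/4$.

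Finally, let $\lambda=\min\{1/2,D/(2\mu)\}$, and choose $x_2$ with $\|x_2\|_U\le\lambda$ and $x_2^\top\theta=\lambda D$. The point $x_0+x_1+x_2$ is feasible. By Lemma 4(i),
$$x_I^\top\theta\ge F(x_I)-1\ge F(x_0+x_1+x_2)-1\ge\lambda D-\mu\lambda^2-\frac74\ge\frac{\lambda D}2-2.$$
Since $\lambda D/2=\psi(D)$, this proves (8).

**Step 2: shortening the list.** For each $s\in[T]$, say that $u$ *endorses* $H$ if $x_H^\top X_u'\ge s$. Give each nonempty $H\subseteq U$ the weight $(2N)^{-|H|}$. The total weight is at most 1. Visit the agents $u\in U$ in order, skipping $u$ if the sets containing it have zero weight. At the turn of $u$:

1. Let $\nu_u$ be the current weight restricted to sets containing $u$ and normalized.
2. Add to the list a subset of $\{x_H\}$ that meets every closed halfspace having probability at least $1/(4N)$ under the law of $x_H$, $H\sim\nu_u$.
3. Let $e_u$ be the $\nu_u$-probability of endorsement by $u$. Among the sets containing $u$, give weight zero to the unendorsed ones and divide the other weights by $e_u$.

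The $\varepsilon$-net theorem [13] states that every finitely supported distribution on $\mathbb R^m$ has $O((m/\varepsilon)\log(m/\varepsilon))$ support points meeting all halfspaces of probability at least $\varepsilon$, for $\varepsilon\le1/2$. We take a smallest such subset in item 2, breaking ties by a fixed rule. The output consists of $0$ and all vectors added for any $s$, so it has polynomial size.

If $\psi(D)\le7$, the vector $0$ suffices. Otherwise consider $s=\lfloor\psi(D)\rfloor-4\in[T]$. By (5) and (8), w.h.p. every member of $I$ endorses $I$. The total weight never increases, so
$$(2N)^{-n}\prod_{u\in I}e_u^{-1}\le1.$$
Thus $e_u\ge1/(2N)$ for some $u\in I$.

For every $u\in I$, the vector $X_u'$ is independent of $\nu_u$ and the directions $x_H$. By Lemma 4, the $\nu_u$-probability of sets that $u$ endorses although $x_H^\top\theta<s-2$ has expectation at most $\delta$. By Markov's inequality, w.h.p. it is at most $1/(4N)$ for all $u\in I$. For some $u$, the halfspace $\{x:x^\top\theta\ge s-2\}$ therefore has probability at least $1/(4N)$, and the list meets it. Finally, $s-2\ge\psi(D)-7$. $\square$

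### A.6 Proof of Lemma 6

We use mirror descent with restarts. Let
$$\Phi(z)=\log\sum_{u\in U}\exp\sqrt{1+\|z\|_{V^u}^2}.$$
Then $\Phi(z)\ge\|z\|_U$ and $\Phi(0)\le\Lambda$. In a direction $x$, each square root has first derivative at most $\|x\|_U$ in absolute value and second derivative at most $\|x\|_U^2$. Hence
$$\|\nabla\Phi(z)\|_U^*\le1,\qquad\Phi(z+x)\le\Phi(z)+\nabla\Phi(z)^\top x+\|x\|_U^2.\tag{9}$$

Start with $\theta_0=0$ and $R=\sqrt T$, and note that $\|\theta\|_U^*\le\|\theta\|_{S_0}/\sqrt T\le R$. While $R>200\sqrt{m/k}$, run the following stage. Set $z_0=0$ and $P=1024\Lambda$. For $i=1,\dots,P$:

1. Let $\theta_i=\theta_0+R\nabla\Phi(z_{i-1})$, and compute $\mathrm{List}(U,\theta_i)$ from two fresh batches.
2. With a third fresh batch, let $x_i$ maximize $x^\top(X_c-\theta_i)$ over the list, and let $Z_i$ be the maximum.
3. Set $z_i=z_{i-1}+x_i/32$.

At the end of the stage, replace $\theta_0$ by the $\theta_i$ with the smallest $Z_i$, and halve $R$. After at most $\Lambda$ stages, output $\theta_0$. All iterates have dual norm at most $2\sqrt T$, which proves the first assertion.

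Now suppose that $c\in I\subseteq U$ and $k\le n$. We show that each stage preserves the invariant $\|\theta-\theta_0\|_U^*\le R$. Since $z_P^\top(\theta-\theta_0)\le R\Phi(z_P)$, summing (9) gives
$$\frac1P\sum_{i=1}^Px_i^\top(\theta-\theta_i)\le R\Big(\frac{32\Lambda}P+\frac1{32}\Big)=\frac R{16}.$$
By (5), applied to all listed vectors, the selected index has $Z_i\le R/16+2$ w.h.p. By Lemma 5 and (5), it also has $Z_i\ge\psi(D_i)-9$, where $D_i=\|\theta-\theta_i\|_U^*$.

If $D_i>R/2$, then $D_i\ge8\sqrt{m/n}$, so $\psi(D_i)=D_i/4>R/8$. This forces $R<176$, a contradiction. $\square$

### A.7 Proof of Lemma 7

Fix a covered pair $(E,k)$, and put $G(\pi)=L_E(\pi)-Y_E+\rho$. The sets $U_c$ are $\mathcal H$-measurable, so Lemmas 5 and 6 apply to them. The lists do not depend on the last batch, so we may assume (5) for $X_u^\circ$, for all $u\in I$ and all $x\in\bigcup_c\mathcal X_c$.

**(a)** Let $u\in I$. Since $q^{u,k}\in\Pi$, Lemma 2 gives
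$$Q^2\eta b_E^u\le G,\qquad|\hat L_E^u-L_E|\le2G/Q\qquad\text{on }\Pi.\tag{10}$$
It follows that $|\hat Y^u-Y_E|\le2\rho/Q$ and $|\hat G^u-G|\le4G/Q$. Together with (5), these inequalities show that the agents of $I$ are eligible and pairwise adjacent. This proves (a). They also show that $I\subseteq U_v$ for each $v\in I$.

**(b)** Lemma 6 gives $D:=\|\theta-\hat\theta_v\|_{U_v}^*\le200\sqrt{m/k}$, so (6) follows from (5).

For $z\in U_v$, we have $Q^2\eta b_E^z\le4\hat G^v\le5G$. With (10), this yields $\beta(2b_E^u+b_E^z)\le70G/Q\le G$ for all $u\in I$. The left side in Lemma 3 is therefore at least $L_E(\pi)-G(\pi)=Y_E-\rho$. Since $\|a\|_{V^z}^2\le b_E^z(a)+mT$, maximizing over $z\in U_v$ gives
$$Y_E-L_E(a)+2\eta\|a\|_{U_v}^2\le3\rho .$$
Moreover,
$$|L_E(a)-Q^2\hat\theta_v^\top a|\le Q^2D\|a\|_{U_v}\le\eta\|a\|_{U_v}^2+\frac{Q^4D^2}{4\eta}.\tag{11}$$
Hence the left side of (7) is at most $4\rho+10^4Q^4r_k\le Q^5r_k$, and $v$ is satisfied.

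**(c)** Take a path of length less than $\Lambda$ from $v$ to a satisfied agent $c$, which may be dishonest. Every agent $u$ within distance $\Lambda$ of $c$ has $Q^2\eta b_E^u\le2\hat G^u\le4\hat G^c$. Thus $U_c$ contains both the path and $I$.

Let $D=\|\theta-\hat\theta_c\|_{U_c}^*$. By Lemma 5, some $x\in\mathcal X_c$ has $x^\top(\theta-\hat\theta_c)\ge\psi(D)-7$. Along each edge of the path, $x^\top X_u^\circ$ changes by at most 4. Using (5) at $v$ and (6) at $c$, we obtain
$$\psi(D)\le202\sqrt{m/k}+4\Lambda+9.$$
By the definition of $\psi$, this implies $D^2=O(\Lambda^2)\max\{m/k,\ m/\sqrt{kn}\}$. Since $k\ge n/2$,
$$D^2/\eta=O(\Lambda^2)\max\{r_k,r_n\}=O(\Lambda^2r_n).$$
The same path gives $Y_E\le\hat Y^c+\Lambda\rho$. Combining (7) with (11), now applied to $c$, we conclude that
$$Y_E-L_E(a)\le\Lambda\rho+Q^5r_k+\frac{Q^4D^2}{4\eta}=O(Q^5r_n).\qquad\square$$

## B Proof of Theorem 2

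Let $\Delta=\min\{1/2,(K-1)/(24R_{\rm all})\}$. In the null environment, all losses of all agents are independent signs, with mean $0$ for arm 1 and mean $\Delta$ for the other arms. For some arm $j\ne1$, the expected number of plays by agent 1 is at most
$$\min\left\{\frac T4,\frac{R_{\rm all}}{(K-1)\Delta}\right\}.$$
Change the mean of arm $j$ to $-\Delta$ for agent 1 only. Each such play contributes at most $3\Delta^2$ to the KL divergence between the two executions, so the divergence is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. In the new environment, agent 1 thus plays $j$ at most $T/2$ times in expectation, and its regret is at least $\Delta T/2$. $\square$

## C Proof of Theorem 3

Let $p=m-1$, $\Delta=\min\{1/32,\ p^2/(400R_{\rm all})\}$ and $\varepsilon=8\Delta\le1/4$. In the null environment, all loss vectors are independent copies of $(\Delta,se_i/2)$, with $i$ uniform on $[p]$ and $s$ a uniform sign. The expected number $\tau$ of nonzero actions of agent 1 satisfies $\tau\le R_{\rm all}/\Delta$.

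For the alternative environment, draw $z$ uniformly from $\{-1,1\}^p$ and leave the other agents unchanged. Let $\mathcal F_t$ contain the actions, observations and internal randomness of all agents through round $t$, and put $M_t=\mathbf E[z\mid\mathcal F_{t-1}]$. For agent 1, draw $i_t$ uniformly, and then draw the sign $s_t$ with mean $-\varepsilon(z_{i_t}-M_{t,i_t})$. By Bayes' rule and induction, $M_t$ depends only on the past actions and observed losses of agent 1. This is therefore a valid adaptive adversary.

When agent 1 plays $(1,x)$, its observation is equivalent to the sign $s_tx_{i_t}$. Given $z$, the history and the action, this sign has mean $-\varepsilon x^\top(z-M_t)/p$. Averaging over the posterior of $z$ gives zero. The execution hence has exactly its null distribution. In particular, $\tau$ is unchanged, and the expected loss of agent 1 is $\Delta\tau\ge0$.

Now fix $i$ and condition on the other coordinates $z_{-i}$. In a round with a nonzero action, the observed sign has mean $\mu_0\pm\varepsilon/p$ according to $z_i$, where $|\mu_0|\le1/2$. Bounding KL divergence by $\chi^2$ divergence shows that the round reveals at most $4\varepsilon^2/(3p^2)$ nats about $z_i$. Writing $\mathrm I$ for mutual information, Pinsker's inequality and the independence of the coordinates give
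$$\mathbf EM_{t,i}^2\le2\,\mathrm I(z_i;\mathcal F_{t-1})\le2\,\mathrm I(z_i;\mathcal F_{t-1}\mid z_{-i})\le\frac{8\varepsilon^2\tau}{3p^2}\le\frac12 .$$
In every round, the action $(1,z)$ therefore has expected loss
$$\Delta-\frac\varepsilon{2p}\,\mathbf E\big[p-\|M_t\|_2^2\big]\le-\Delta .$$
For some fixed $z$, the expected regret of agent 1 against $(1,z)$ is thus at least $\Delta T$. $\square$
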